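\documentclass[envcountsect,envcountsame,11pt]{llncs}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\SetAlgorithmName{Mechanism}{mechanism}{List of Mechanisms}

\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Lower Bounds for Deterministic Budget Feasible Mechanisms on Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A buyer with a budget and an additive valuation wants to procure an independent set of a matroid from sellers with private costs. Leonardi, Monaco, Sankowski and Zhang gave a deterministic truthful $4$-approximation for this problem and extended it to matroid intersections. The known lower bound, $1+\sqrt2\approx2.414$, dates from 2011. We prove that no deterministic, individually rational, truthful and budget feasible mechanism has a ratio below $2.606$, whatever its running time. The instance has eight sellers and needs no independence constraint, so it also improves the lower bound for plain additive valuations and for submodular valuations. For intersections of arbitrarily many matroids, and for XOS valuations, we raise the bound to $\varphi^2\approx2.618$, where $\varphi$ is the golden ratio. For matroid intersections whose common independent sets have at most three elements, we show that $\varphi^2$ is exactly the optimal deterministic ratio.
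\end{abstract}

\section{Introduction}
In a procurement auction a buyer purchases objects from sellers who alone know their costs. A mechanism is \emph{budget feasible}~\cite{singer} if its payments never add up to more than the buyer's budget. A truthful mechanism generally has to pay its winners more than their costs, so it obtains less value than a buyer who knows those costs. The worst-case ratio between the two values measures the price of truthfulness.

Leonardi, Monaco, Sankowski and Zhang~\cite{lmsz} studied this ratio for a buyer who has an additive valuation and must purchase an independent set. They gave a deterministic $4$-approximation for a matroid, and a deterministic $(3\alpha+1)$-approximation for a matroid intersection that comes with an $\alpha$-approximation algorithm. As evidence that these ratios are not far from optimal, they cite the lower bound of $1+\sqrt2$ due to Chen, Gravin and Lu~\cite{cgl}. We ask whether their mechanisms could be improved all the way to that bound, and show that they cannot.

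\medskip
\noindent{\bf Our Results.}
All our results concern deterministic, individually rational, truthful and budget feasible mechanisms, compared with the integral optimum. The lower bounds make no assumption on the running time or the form of the mechanism.

In Section~\ref{sec:matroid} we prove a lower bound of $2.606$ for a single matroid. It holds for the uniform matroid of any rank at least four on eight elements. Rank eight is the unconstrained additive (knapsack) problem, for which the known range of the optimal ratio narrows from $[1+\sqrt2,\,3]$ to $[2.606,\,3]$.

In Section~\ref{sec:intersection} we prove a lower bound of $\varphi^2-\varepsilon$ for the intersection of $O(\log(1/\varepsilon))$ matroids, where $\varphi=(1+\sqrt5)/2$. The common independent sets of these instances have at most three elements. We give a polynomial time $\varphi^2$-approximation for all instances with this property, so the bound is tight for that class. Section~\ref{sec:applications} lists some consequences, and Section~\ref{sec:xos} transfers the bound $\varphi^2$ to XOS valuations. We do not determine the optimal ratio for general matroids or for intersections with larger independent sets.

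\medskip
\noindent{\bf Related Work.}
Singer~\cite{singer} introduced budget feasible mechanisms and proved a deterministic lower bound of $2$ for additive valuations. The work closest to ours is that of Chen, Gravin and Lu~\cite{cgl}, who obtained $1+\sqrt2$ from three elements of weights $\sqrt2,1,1$. We use two ideas from their proof. A winner keeps its payment when its cost is lowered, and a payment that does not depend on a cost cannot equal several values of that cost. Our contribution is a way to apply these ideas along a chain of increasingly heavy elements.

For additive valuations without constraints, Gravin, Jin, Lu and Zhang~\cite{gjlz} gave an optimal randomized $2$-approximation and a deterministic $3$-approximation. They showed that $3$ is optimal against the \emph{fractional} optimum. That lower bound does not apply to the integral benchmark used in~\cite{lmsz} and here. Amanatidis, Birmpas and Markakis~\cite{abm} also obtained a deterministic $4$-approximation for matroids and matchings, and the ratio $2\alpha+2$ for independence systems. Amanatidis, Kleer and Sch\"afer~\cite{aks} proved lower bounds for independence systems under a limit on the number of queries. The golden ratio appears in the work of de Keijzer, Sch\"afer, Tsikiridis and Ventre~\cite{kstv}, where $\varphi$ is the optimal ratio under an incentive requirement weaker than truthfulness.

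Beyond additive valuations, Bei, Chen, Gravin and Lu~\cite{bcgl} gave a randomized constant approximation for XOS functions. Han and Lu~\cite{hanlu} recently gave a deterministic $3.796$-approximation for monotone submodular functions. They note that it is unknown whether the lower bounds of~\cite{cgl} are tight for that class. Our first result shows that the deterministic one is not. We know of no earlier unconditional lower bound above $1+\sqrt2$ in this model, even for XOS valuations.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Matroids.}
An \emph{independence system} $\mathcal M=(E,\mathcal I)$ consists of a finite set $E$ and a family $\mathcal I\subseteq2^E$ of \emph{independent sets} that is closed under taking subsets. We assume that all singletons are independent. The system is a \emph{matroid} if, whenever $I,J\in\mathcal I$ and $|I|<|J|$, some $e\in J\setminus I$ has $I\cup\{e\}\in\mathcal I$. In the \emph{uniform matroid} of rank $r$, the independent sets are those of size at most $r$. In an \emph{intersection} of matroids on $E$, a set is independent if it is independent in each of them.

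\paragraph{Budget Feasible Mechanisms.}
We use the model of~\cite{lmsz} with the budget scaled to $1$. Each element $e$ has a public weight $w(e)>0$ and a private cost in $[0,1]$, and $w(S)=\sum_{e\in S}w(e)$. A \emph{profile} $\bd\in[0,1]^E$ lists the declared costs. We write $\bd[e\leftarrow t]$ for the profile in which $d_e$ is replaced by $t$.

A deterministic mechanism maps each profile to an independent set $W(\bd)$ of \emph{winners} and to payments. Losers are paid nothing and have utility zero. The utility of a winner is its payment minus its true cost. The mechanism is \emph{individually rational} if every winner $e$ is paid at least $d_e$. It is \emph{truthful} if declaring the true cost always maximizes an element's utility, and \emph{budget feasible} if the payments always sum to at most $1$. In our lower bounds, ``mechanism'' means a deterministic mechanism with these three properties.

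\paragraph{Competitiveness.}
Let $\OPT(\bd)$ be the largest weight of an independent set of total cost at most $1$. A mechanism is \emph{$\rho$-competitive} if $\OPT(\bd)\le\rho\cdot w(W(\bd))$ for all $\bd$.

\paragraph{Payments.}
Fix a mechanism, and let $\pi_e(\bd)$ be the payment to $e$ at $\bd[e\leftarrow0]$. By definition, $\pi_e(\bd)$ does not depend on $d_e$. The first lemma is part of Myerson's characterization~\cite{myerson}.

\begin{lemma}\label{lem:mono}
If $e$ wins at $\bd$, then for every $t\le d_e$ it wins at $\bd[e\leftarrow t]$ and is paid $\pi_e(\bd)\ge d_e$ there.
\end{lemma}
\begin{proof}
Let $p\ge d_e$ be the payment to $e$ at $\bd$, and let $t<d_e$. With true cost $t$, the element can obtain utility $p-t>0$ by declaring $d_e$. So it wins when it declares $t$, with a payment $p'\ge p$. Truthfulness for true cost $d_e$ gives $p'\le p$. Thus the payment is $p$ for all $t\in[0,d_e]$, and $p=\pi_e(\bd)$.
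\qed
\end{proof}

The next lemma applies the budget constraint to winners of two different profiles.

\begin{lemma}\label{lem:cross}
Let $\bd'$ and $\bd''$ agree outside two elements $e$ and $g$, with $d''_e\le d'_e$ and $d'_g\le d''_g$. If $e$ wins at $\bd'$ and $g$ wins at $\bd''$, then $d'_e+d''_g\le1$.
\end{lemma}
\begin{proof}
The profiles $\bd'[e\leftarrow d''_e]$ and $\bd''[g\leftarrow d'_g]$ are equal. By Lemma~\ref{lem:mono} both elements win there, with payments at least $d'_e$ and $d''_g$.
\qed
\end{proof}

\paragraph{Exclusion.}
We say that $e$ \emph{excludes} another element $g$ at $\bd$ if either
\begin{itemize}
\item $d_e+d_g>1$, or
\item $d_e+d_g=1$ and $\pi_g(\bd[e\leftarrow0])\ne d_g$.
\end{itemize}

\begin{lemma}\label{lem:exclude}
If $e$ wins at $\bd$ and excludes $g$ at $\bd$, then $g$ loses at $\bd[e\leftarrow0]$.
\end{lemma}
\begin{proof}
At $\bd[e\leftarrow0]$ the element $e$ is paid at least $d_e$. If $g$ also wins there, then $d_g\le\pi_g(\bd[e\leftarrow0])\le1-d_e$. This contradicts both cases of the definition.
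\qed
\end{proof}

The number $\pi_g(\bd[e\leftarrow0])$ depends on neither $d_e$ nor $d_g$. So, once the other costs are fixed, $e$ excludes $g$ for all but at most one way of splitting the budget between them. The following lemma arranges this for several pairs at once.

\begin{lemma}\label{lem:generic}
Let $\Delta_1,\dots,\Delta_k$ be nonempty open intervals. Consider $m$ equations in the unknowns $\delta_1,\dots,\delta_k$, each of the form $\delta_i=F(\delta_{-i})$ for some index $i$ and an arbitrary function $F$ of the other unknowns. Then some $\delta\in\Delta_1\times\dots\times\Delta_k$ satisfies none of them.
\end{lemma}
\begin{proof}
Pick $m+1$ candidate values in each interval. Each equation holds on at most a $1/(m+1)$ fraction of the resulting grid, so the equations do not cover it.
\qed
\end{proof}

None of these lemmas uses the independence of $W(\bd)$.

\section{A Lower Bound for Matroids}\label{sec:matroid}
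This section contains our main result. We begin with the idea. Let $z$ be a cheap element of weight $1$, and let $y_0,y_1,\dots$ be expensive elements of increasing weights $w_0=1,w_1,\dots$. If $y_j$ wins, it keeps its large payment when its cost drops to zero. The optimum can then afford $y_j$, $y_{j-1}$ and $z$ together. If $w_j+w_{j-1}+1\ge\rho w_j$, a mechanism with ratio below $\rho$ must buy a second element at that profile. So each element of the chain makes it harder to buy the next. Once the weights reach $\rho-1$, buying $z$ alone is not enough either.

The difficulty is that the mechanism can reserve a tiny part of the budget for $z$, and use $z$ as the second element. We show that it then has to reject $z$ at a slightly higher cost, for the whole range of costs at which $y_j$ was winning. At those profiles $z$ still contributes to the optimum. To make up for it, the mechanism must offer $y_j$ and $y_0$ payments that together exceed the budget.

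\begin{theorem}\label{thm:main}
There are weights on eight elements such that, on the uniform matroid of any rank $r\in\{4,\dots,8\}$, no deterministic, individually rational, truthful and budget feasible mechanism is better than $2.606$-competitive.
\end{theorem}

\subsection{The instance}
Let $\rho=2.606$. The elements and their weights are as follows, and we write $w_i=w(y_i)$.
\[
\begin{array}{c|c|c|c|c|c|c|c|c}
\text{element}\ &\ z\ &\ y_0\ &\ y_1\ &y_2&y_3&y_4&y_5&y_6\\\hline
\text{weight}&1&1&\ 1.2\ &\ 1.3569\ &\ 1.4675\ &\ 1.5364\ &\ 1.5793\ &\ 1.606
\end{array}
\]

\begin{lemma}\label{lem:weights}
The weights satisfy
\begin{align}
w_6+1&\ge\rho,\label{eq:top}\\
w_j+w_{j-1}+1&\ge\rho w_j&&\text{for }1\le j\le6,\label{eq:chain}\\
w_i+3&\ge\rho w_i&&\text{for }1\le i\le6,\label{eq:heavy}\\
w_j+2&\ge\rho w_i&&\text{for }1\le j\le4\text{ and }0\le i\le\max\{0,j-2\}.\label{eq:light}
\end{align}
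\end{lemma}
\begin{proof}
Inequality~\eqref{eq:top} is an equality. For $j=1,\dots,6$ the numbers $(\rho-1)w_j$ are
\[
1.9272,\quad2.1791814,\quad2.356805,\quad2.4674584,\quad2.5363558,\quad2.579236.
\]
Each is at most $w_{j-1}+1<3$, which gives \eqref{eq:chain} and~\eqref{eq:heavy}. Since the weights increase, \eqref{eq:light} follows from $\rho w_0<3$, from $\rho w_1=3.1272\le w_3+2$, and from $\rho w_2=3.5360814\le w_4+2$.
\qed
\end{proof}

For the rest of the proof, fix a mechanism and suppose for a contradiction that
\begin{equation}\label{eq:assume}
\OPT(\bd)<\rho\cdot w(W(\bd))\qquad\text{for every profile }\bd.
\end{equation}
In particular every profile has a winner. We will bound $\OPT$ only by sets of at most four elements, and all such sets are independent.

\subsection{Choosing the costs}
Let $A=\{0.55,\,0.65,\,0.75,\,0.85,\,0.95\}$. Given numbers
\[
0.01=\delta_0>\delta_1>\dots>\delta_5>\delta_6=0,
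\]
define the following profiles for $a\in A$ and $j\in\{1,2,3,4\}$.
\[
\begin{array}{c|c|c|c|c}
&z&\ y_0\ &y_j&\ y_i,\ i\notin\{0,j\}\\\hline
P(a)&\delta_5&a&1-\delta_j&1-\delta_i\\
P^0(a)&0&a&1-\delta_j&1-\delta_i\\
Q_j(a)&\ \delta_{j-1}\ &a&\ 0.99-a\ &1-\delta_i\\
Q^0_j(a)\ &\delta_{j-1}&a&0&1-\delta_i
\end{array}
\]
The first two profiles do not depend on $j$. Note that $P^0(a)=P(a)[z\leftarrow0]$ and $Q^0_j(a)=Q_j(a)[y_j\leftarrow0]$. The cost $0.99-a$ lies between $0.04$ and $0.44$.

\begin{lemma}\label{lem:choice}
We can choose $\delta_1,\dots,\delta_5$, and if necessary exchange the names of $z$ and $y_0$, so that for every $a\in A$:
\begin{enumerate}
\item[(a)] $y_5$ and $z$ exclude each other at $P(a)$;
\item[(b)] $y_{j-1}$ excludes $z$ at $Q_j(a)$ for $j=2,3,4$;
\item[(c)] $y_0$ loses at $P(a)$ and at $P^0(a)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each exclusion in (a) and (b) concerns two elements with costs $\delta_i$ and $1-\delta_i$, for some $1\le i\le5$. No other cost in that profile depends on $\delta_i$. So the exclusion fails only if an equation $\delta_i=F(\delta_{-i})$ holds. There are $25$ such equations, and $25$ more for the profiles in which $z$ and $y_0$ exchange roles. Apply Lemma~\ref{lem:generic} to all $50$, with $\Delta_i=(0.01\cdot2^{-i},\,0.01\cdot2^{1-i})$. Then (a) and (b) hold under both namings of the two elements of weight $1$.

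Suppose that (c) fails under both namings. Then $y_0$ wins at a profile where it costs more than $1/2$ and $z$ costs at most $\delta_5$. Likewise $z$ wins at a profile where it costs more than $1/2$ and $y_0$ costs at most $\delta_5$. The two profiles agree on all other elements, which contradicts Lemma~\ref{lem:cross}.
\qed
\end{proof}

\subsection{Forcing an expensive winner}
Call $j\in\{1,2,3,4\}$ a \emph{level} of $a\in A$ if $y_j$ wins at $P(a)$ or at $P^0(a)$.

\begin{lemma}\label{lem:level}
Every $a\in A$ has a level.
\end{lemma}
\begin{proof}
We first show that $y_5$ and $y_6$ lose at $P(a)$. Let $i\in\{5,6\}$. The element $y_i$ excludes every other element at $P(a)$. For the pair $y_5,z$ this is Lemma~\ref{lem:choice}(a), and in all other cases the two costs sum to more than $1$. So if $y_i$ wins at $P(a)$, then by Lemma~\ref{lem:exclude} it is the only winner at $P(a)[y_i\leftarrow0]$. At that profile the set $\{y_i,y_{i-1},z\}$ costs $1-\delta_{i-1}+\delta_5\le1$. By~\eqref{eq:chain} its weight is at least $\rho w_i$, contrary to~\eqref{eq:assume}.

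The element $y_0$ also loses at $P(a)$, by Lemma~\ref{lem:choice}(c). If one of $y_1,\dots,y_4$ wins there, we are done. Otherwise $z$ wins at $P(a)$. It excludes $y_5$ and $y_6$, so both lose at $P^0(a)$. So does $y_0$, again by Lemma~\ref{lem:choice}(c). At $P^0(a)$ the set $\{z,y_6\}$ costs $1$ and has weight at least $\rho$ by~\eqref{eq:top}. By~\eqref{eq:assume} there is a winner other than $z$, and it must be one of $y_1,\dots,y_4$.
\qed
\end{proof}

\subsection{Exceeding the budget}
The next three lemmas describe what the mechanism does at $Q_j(a)$ and $Q^0_j(a)$ when $j$ is a level of $a$. First, it cannot buy the cheap element.

\begin{lemma}\label{lem:zloses}
If $j$ is a level of $a$, then $z$ loses at $Q_j(a)$ and at $Q^0_j(a)$.
\end{lemma}
\begin{proof}
Let $\bd'\in\{P(a),P^0(a)\}$ be a profile at which $y_j$ wins, and suppose that $z$ wins at $\bd''\in\{Q_j(a),Q^0_j(a)\}$. These profiles agree outside $y_j$ and $z$. The element $y_j$ is cheaper at $\bd''$, and $z$ is cheaper at $\bd'$. Lemma~\ref{lem:cross} gives $(1-\delta_j)+\delta_{j-1}\le1$, which is false.
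\qed
\end{proof}

Second, it must be willing to pay $y_j$ almost all of the budget left over by the cost of $y_0$.

\begin{lemma}\label{lem:yjwins}
If $j$ is a level of $a$, then $y_j$ wins at $Q_j(a)$.
\end{lemma}
\begin{proof}
Suppose that $y_j$ loses. By Lemma~\ref{lem:zloses}, so does $z$. Every other element costs more than $1/2$, so there is exactly one winner, say $y_i$. The set $X=\{y_j,y_0,z\}$ costs $0.99+\delta_{j-1}\le1$ and has weight $w_j+2$. By~\eqref{eq:assume} we have $w_j+2<\rho w_i$. By~\eqref{eq:light}, either $i>j$ or $i=j-1\ge1$.

We claim that $y_i$ excludes every other element at $Q_j(a)$. It costs more than $0.99$, and every element except $z$ costs at least $0.04$, so only $z$ needs attention. If $i>j$, the costs of $y_i$ and $z$ sum to $1-\delta_i+\delta_{j-1}>1$. If $i=j-1$, Lemma~\ref{lem:choice}(b) applies.

Hence $y_i$ is the only winner at $Q_j(a)[y_i\leftarrow0]$. There the set $X\cup\{y_i\}$ costs at most $1$. By~\eqref{eq:heavy} its weight is at least $w_i+3\ge\rho w_i$, contrary to~\eqref{eq:assume}.
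\qed
\end{proof}

Third, it must buy $y_0$ when $y_j$ is free.

\begin{lemma}\label{lem:y0wins}
If $j$ is a level of $a$, then $y_0$ wins at $Q^0_j(a)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:yjwins}, $y_j$ wins at $Q_j(a)$. It costs at least $0.04$ there, so it excludes every $y_i$ with $i\notin\{0,j\}$. These elements therefore lose at $Q^0_j(a)$, and so does $z$ by Lemma~\ref{lem:zloses}. At $Q^0_j(a)$ the set $\{y_j,y_{j-1},z\}$ costs $a+0.01\le1$ if $j=1$, and exactly $1$ if $j\ge2$. Its weight is at least $\rho w_j$ by~\eqref{eq:chain}. By~\eqref{eq:assume} there is a winner other than $y_j$, and only $y_0$ remains.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The set $A$ has five members and there are four possible levels. By Lemma~\ref{lem:level}, two members $a<a'$ have a common level $j$. Then $y_j$ wins at $Q_j(a)$ by Lemma~\ref{lem:yjwins}, and $y_0$ wins at $Q^0_j(a')$ by Lemma~\ref{lem:y0wins}. These profiles agree outside $y_j$ and $y_0$. The element $y_j$ is cheaper in the second, and $y_0$ is cheaper in the first. Lemma~\ref{lem:cross} gives
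\[
(0.99-a)+a'\le1,
\]
whereas $a'-a\ge0.1$. So~\eqref{eq:assume} fails at some profile.
\qed
\end{proof}

\subsection{Remarks}
The proof uses a finite set of profiles that can be fixed before the mechanism is known, since Lemma~\ref{lem:generic} needs only $51$ candidates for each $\delta_i$. It therefore tolerates total payments of $1+\eta$ for a small constant $\eta>0$. Take $2\eta$ smaller than the distance between any two candidates, counting $\delta_0$ and $\delta_6$ among them. In the definition of exclusion, require $d_e+d_g>1+\eta$ in the first case and $|\pi_g(\bd[e\leftarrow0])-d_g|>\eta$ in the second. Each condition in Lemma~\ref{lem:choice}(a,b) still rules out at most one candidate when the other unknowns are fixed. Every sum of costs that exceeded $1$ in the proof exceeds $1+\eta$.

It follows that zero costs are not essential. Given a mechanism for positive costs, run it on the costs $\gamma+(1-4\gamma)d_e$, and replace each winner's payment $p$ by $(p-\gamma)/(1-4\gamma)$. The result is truthful and individually rational on $[0,1]^E$, and pays at most $1+\eta$ if $\gamma>0$ is small. Sets of at most four elements that cost at most $1$ under $\bd$ stay within the budget under the new costs. So Theorem~\ref{thm:main} also holds when all costs must be positive.

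\section{Bounds for matroid intersections}\label{sec:intersection}
With a longer chain, inequalities \eqref{eq:top} and~\eqref{eq:chain} can be met for every $\rho<\varphi^2$. It is~\eqref{eq:light} that stops the previous proof at about $2.606$. With several matroids we can avoid that condition. We give each $y_i$ its own cheap companion $z_i$, and let the constraints make all cheaper companions worthless next to $y_i$.

\begin{theorem}\label{thm:inter}
Let $0<\varepsilon\le0.1$ and $k=\lceil\log_{3/2}(1/\varepsilon)\rceil$. There is an intersection of $k$ matroids on $2k+1$ weighted elements, with no independent set of more than three elements, on which no deterministic, individually rational, truthful and budget feasible mechanism is better than $(\varphi^2-\varepsilon)$-competitive. This holds even if the mechanism may buy an arbitrary set $S$ and is credited with
\[
v(S)=\max\{w(I):I\subseteq S,\ I\text{ independent}\}.
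\]
\end{theorem}

\begin{theorem}\label{thm:upper}
For independence systems with no independent set of more than three elements, there is a deterministic, polynomial time, individually rational, truthful and budget feasible mechanism that is $\varphi^2$-competitive.
\end{theorem}

\subsection{The instance}
Let $s=\varphi-\varepsilon>3/2$ and $\rho=1+s=\varphi^2-\varepsilon$. The elements are $z_1,\dots,z_k$ and $y_1,\dots,y_{k+1}$. Define
\[
C_0=\{z_1,\dots,z_k\},\qquad C_i=\{y_i,z_{i+1},\dots,z_k\}\quad(1\le i\le k-1).
\]
For $0\le i\le k-1$, a set is independent in $\mathcal M_i$ if it has at most three elements, of which at most one lies in $C_i$. Each $\mathcal M_i$ is a truncated partition matroid, and we take their intersection.

Every $z_i$ has weight $1$. The element $y_i$ has weight $w_i$, where $w_1=1$ and $w_{i+1}=(w_i+1)/s$. Since $s<2$, all weights are at least $1$.

\begin{lemma}\label{lem:witness}
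For $2\le i\le k+1$, the set $\{y_i,y_{i-1},z_{i-1}\}$ is independent and has weight $\rho w_i$. For $e\in\{y_1,z_1,\dots,z_k\}$, the set $\{e,y_{k+1}\}$ is independent and has weight at least $\rho$.
\end{lemma}
\begin{proof}
Two elements lie in a common set $C_h$ only if both are among $z_1,\dots,z_k$, or if they are $y_i$ and $z_j$ with $j>i$. So the listed sets are independent. The first has weight $w_i+sw_i=\rho w_i$. For the second we need $w_{k+1}\ge s$. By the choice of $k$,
\[
s^{-k}\le\varepsilon\le(\varphi-s)(s+1/\varphi)=1+s-s^2 .
\]
Therefore $w_{k+1}\ge\sum_{i=1}^ks^{-i}=(1-s^{-k})/(s-1)\ge(s^2-s)/(s-1)=s$.
\qed
\end{proof}

\subsection{The lower bound}
Fix a mechanism that may buy arbitrary sets. Suppose for a contradiction that
\begin{equation}\label{eq:assume2}
\OPT(\bd)<\rho\cdot v(W(\bd))\qquad\text{for every profile }\bd.
\end{equation}
Let $\delta_i\in(2^{-i-1},2^{-i})$ for $1\le i\le k$, and let $\delta_{k+1}=0$. In the profile $P$, each $z_i$ costs $\delta_i$ and each $y_i$ costs $1-\delta_i$. Put $P_j=P[z_j\leftarrow0]$. Only the costs of $y_i$ and $z_i$ depend on $\delta_i$. By Lemma~\ref{lem:generic} we can therefore choose $\delta_1,\dots,\delta_k$ so that, for every $i\le k$, the elements $y_i$ and $z_i$ exclude each other at $P$, and $y_i$ excludes $z_i$ at every $P_j$ with $j>i$.

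\begin{lemma}\label{lem:yloses}
For $1\le i\le k+1$, the element $y_i$ loses at $P$ and at every $P_j$ with $j>i$.
\end{lemma}
\begin{proof}
Suppose that $y_i$ wins at such a profile $\bd$. It excludes every other $y_h$, since both cost more than $1/2$. It excludes every $z_h$ with $h<i$, since $\delta_h>\delta_i$. If $i\le k$, it excludes $z_i$ by the choice above. So at $\bd[y_i\leftarrow0]$ all winners lie in $\{y_i\}\cup\{z_h:h>i\}$. No two elements of this set form an independent set, so the value obtained is $w_i$.

At the same profile, the set $\{y_i,y_{i-1},z_{i-1}\}$ costs $1$ if $i\ge2$, and the set $\{y_1,y_{k+1}\}$ costs $1$ if $i=1$. By Lemma~\ref{lem:witness} the optimum is at least $\rho w_i$, contrary to~\eqref{eq:assume2}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:inter}]
Some element wins at $P$, and by Lemma~\ref{lem:yloses} it is some $z_j$. This element excludes every $y_i$ with $i\ge j$ at $P$, so these lose at $P_j$. The elements $y_i$ with $i<j$ lose at $P_j$ by Lemma~\ref{lem:yloses}. Hence $W(P_j)\subseteq C_0$ and $v(W(P_j))=1$. But at $P_j$ the independent set $\{z_j,y_{k+1}\}$ costs $1$ and has weight at least $\rho$. This contradicts~\eqref{eq:assume2}.
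\qed
\end{proof}

\subsection{A matching mechanism}
Let $\tau$ be a heaviest element. Following the deterministic mechanisms of~\cite{cgl}, we first compare $\tau$ with the optimum on the other elements. Let $\mathcal X$ be the family of independent sets that avoid $\tau$ and have weight more than $\varphi\,w(\tau)$. For each element $e$ put
\[
t_e=\max\{t\in[0,1/2]:\text{some }X\in\mathcal X\text{ costs at most $1$ at }\bd[e\leftarrow t]\},
\]
with $t_e=-\infty$ if there is no such $t$. This number does not depend on $d_e$. All ties are broken by a fixed order that ignores the costs.

\begin{algorithm}[h]
\KwIn{$\mathcal M=(E,\mathcal I)$, $w$, $\bd$}
\KwOut{the winners and their payments}
\uIf{no set in $\mathcal X$ costs at most $1$}{
Buy $\tau$ and pay it $1$\;
}\Else{
Let $L=\{e\in E:d_e\le1/2\}$\;
Let $S$ be a heaviest independent subset of $L$ with at most two elements\;
Buy $S$ and pay $t_e$ to each $e\in S$\;
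}
\caption{A mechanism for independent sets of at most three elements}
\label{mech}
\end{algorithm}

\begin{lemma}\label{lem:ratio}
If no independent set has more than three elements, Mechanism~\ref{mech} is $\varphi^2$-competitive.
\end{lemma}
\begin{proof}
In the first branch, $\OPT(\bd)\le w(\tau)+\varphi\,w(\tau)=\varphi^2w(\tau)$. In the second branch, $\OPT(\bd)>\varphi\,w(\tau)$. Remove a most expensive element from an optimal set. At most two elements remain, and each costs at most $1/2$. Hence
\[
w(S)\ge\OPT(\bd)-w(\tau)>(1-1/\varphi)\,\OPT(\bd)=\OPT(\bd)/\varphi^2 .
\]
\qed
\end{proof}

\begin{lemma}\label{lem:truthful}
Mechanism~\ref{mech} is truthful, individually rational and budget feasible.
\end{lemma}
\begin{proof}
Fix an element $e$ and the costs declared by the others. The branch does not depend on $d_\tau$. So if $e=\tau$ and the first branch is taken, then $e$ wins and is paid $1$ whatever it declares. In every other case $e$ can win only in the second branch. The mechanism takes that branch with $e\in L$ exactly when $d_e\le t_e$, and the set $S$ is the same for all such $d_e$. So either $e$ never wins, or it wins exactly when $d_e\le t_e$ and is then paid $t_e$. This gives truthfulness and individual rationality. The mechanism makes one payment of $1$, or at most two payments of at most $1/2$.
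\qed
\end{proof}

The mechanism only inspects sets of at most three elements, so it runs in polynomial time given an independence oracle. This proves Theorem~\ref{thm:upper}.

\section{Applications}\label{sec:applications}
Theorem~\ref{thm:main} applies to every class of instances that contains eight mutually compatible elements with arbitrary additive weights. We record three such settings.

\smallskip
\noindent{\bf Knapsack.} Rank eight is the additive problem of~\cite{singer,cgl,gjlz}. Its optimal deterministic ratio lies between $2.606$ and $3$, while its optimal randomized ratio is $2$~\cite{gjlz}.

\smallskip
\noindent{\bf Forests, Matchings and Schedules.} Eight disjoint edges form both a forest and a bipartite matching, and eight unit jobs with deadline eight can all be scheduled. So the deterministic ratio $4$ obtained in~\cite{lmsz,abm} for these problems cannot be lowered below $2.606$.

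\smallskip
\noindent{\bf Submodular Valuations.} Additive functions are monotone submodular, and are also weighted coverage functions. The deterministic lower bound of $2.606$ therefore holds for both classes.

\section{XOS functions}\label{sec:xos}
A valuation is \emph{XOS} if it is the maximum of finitely many nonnegative additive functions. In this setting the buyer may purchase any set, and the benchmark is the most valuable set of cost at most $1$.

\begin{theorem}
For XOS valuations, no deterministic, individually rational, truthful and budget feasible mechanism has an approximation ratio below $\varphi^2$.
\end{theorem}
\begin{proof}
The function $v$ of Theorem~\ref{thm:inter} is the maximum, over all independent sets $I$, of the additive functions $S\mapsto w(S\cap I)$. So it is XOS. The largest value of $v$ on a set of cost at most $1$ is $\OPT(\bd)$. By the last statement of Theorem~\ref{thm:inter}, the ratio of any mechanism is at least $\varphi^2-\varepsilon$. This holds for every $\varepsilon\in(0,0.1]$.
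\qed
\end{proof}

\end{document}
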